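# THE LEAST GROWTH FACTOR OF SYMMETRIC PIVOTING FOR $M$-MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gaussian elimination with symmetric pivoting and without scaling can be performed on any nonsingular $n\times n$ $M$-matrix with growth factor at most $n-1$. It is proved that, if the best ordering of the pivots is used for each matrix, the worst growth factor is $n-\Theta(\sqrt{n\ln n})$. If the last pivot is prescribed and the others are ordered in the best way, it is asymptotic to $n^2/(32\ln n)$. The same results hold for $H$-matrices with nonsingular comparison matrix.

2020 *Mathematics Subject Classification.* Primary 65F05, 65G50, 15B48.

*Key words and phrases.* $M$-matrices, symmetric pivoting, growth factor, Gittins index.

## 1. INTRODUCTION AND BASIC NOTATIONS

A real matrix $M$ whose off-diagonal entries are nonpositive is a nonsingular $M$-matrix if $Mv>0$ for some vector $v>0$ or, equivalently, if $M^{-1}\ge 0$ (see Chapter 6 of [3]). This class is closed under Schur complements and simultaneous permutations of rows and columns. Gaussian elimination can therefore take the diagonal pivots in any order, but for a bad order the computed entries can be arbitrarily large.

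The known remedy is to choose diagonally dominant pivots. Ahac and Olesky [2] used dominance by columns and obtained a growth factor bounded by the order of the matrix. This was extended to $H$-matrices in [1]. A bound in terms of a scaling vector had been given in [4]. Peña [6] used the row with the largest sum to construct a test for nonsingular $M$-matrices with growth factor at most $n-1$. The case of equality given in [6] comes from the initial row sums of a matrix with a zero diagonal entry, and so it says nothing about the elimination itself.

We ask how much could be gained by choosing the pivots in the best possible way. Given an ordering $\pi$ of $\{1,\dots,n\}$, let $g(M,\pi)$ be the largest absolute value of an entry of $M$ or of the Schur complements formed with this ordering, divided by $\max_{i,j}|m_{ij}|$. Arithmetic is exact and no scaling is applied. Let
$$G_n:=\sup_M\ \min_\pi\ g(M,\pi),\qquad L_n:=\sup_{M,\,z}\ \min_{\pi\text{ ending with }z} g(M,\pi),$$
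where $M$ runs over the nonsingular $n\times n$ $M$-matrices. Then $G_n\le n-1$ for $n\ge2$. The strategies mentioned above give no bound for $L_n$, because $z$ may index the only dominant row.

For general matrices, Higham and Higham [5] gave examples with growth at least $n/2$ under every pivoting strategy, and Shah and Urschel [7] proved that finding a row ordering of least growth is NP-hard. The argument of [5] shows that the last pivot is large. It cannot be used here, since the diagonal entries of an $M$-matrix never increase during the elimination. We know of no earlier lower bound for $G_n$, but one is provided by
$$\begin{pmatrix} I-\beta\Pi & -J\\ 0& I-\beta\Pi\end{pmatrix},$$
where $\Pi$ is a cyclic permutation matrix of order $p=n/2$, $J$ is a matrix of ones and $0<\beta<1$. When one diagonal block is first reduced to a single index, some entry has absolute value at least $\beta^{p-1}p$. Hence $G_n\ge n/2$ for even $n$.

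Neither $n/2$ nor $n-1$ is the true value. We prove that
$$n-\bigl(2\sqrt5+o(1)\bigr)\sqrt{n\ln n}\ \le\ G_n\ \le\ n-\bigl(4-o(1)\bigr)\sqrt{n\ln n},\tag{1.1}$$
$$L_n=\bigl(1+o(1)\bigr)\frac{n^2}{32\ln n}.\tag{1.2}$$
Thus the strategies of [2] and [6] are asymptotically optimal in the worst case, even against strategies with unlimited computation. On the other hand, the bound $n-1$ can be lowered by a term of order $\sqrt{n\ln n}$, and by no more. We do not determine the constant of this term, which lies between $4$ and $2\sqrt5=4.47\ldots$

In Section 2 we study an auxiliary elimination. It is the largest-remaining-index algorithm for the Gittins index [9], in the elimination form of [8], here applied to the control of growth. In Section 3 we derive the upper bounds in (1.1) and (1.2) from a single theorem. Section 4 contains the lower bounds and the consequences for tests and for $H$-matrices.

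## 2. AN AUXILIARY ELIMINATION

Let $M$ be a nonsingular $M$-matrix with $\max|m_{ij}|=1$, and put $a_{ij}:=-m_{ij}$ for $i\neq j$. Given a proper subset $S$ of the indices, $M[S]$ is the corresponding principal submatrix and $M/S=(m^S_{ij})_{i,j\notin S}$ is its Schur complement. Both are nonsingular $M$-matrices. We write $a_{iS}$ for the row vector $(a_{is})_{s\in S}$ and $a_{Sj}$ for the column vector $(a_{sj})_{s\in S}$. The elimination of $S$ transforms the off-diagonal entries and a right-hand side $c$ into
$$a^S_{ij}:=-m^S_{ij}=a_{ij}+a_{iS}M[S]^{-1}a_{Sj},\qquad c^S_i:=c_i+a_{iS}M[S]^{-1}c_S .$$
These quantities do not depend on the order in which $S$ is eliminated. If $c\ge0$, then $c_i^S$ is nondecreasing in $S$. Since $0<m^S_{ii}\le m_{ii}\le1$, only the numbers $a^S_{ij}$ can cause growth.

Let $e:=(1,\dots,1)^T$ and $r^S:=e^S$. Then
$$a^S_{ij}\le r^S_i.\tag{2.1}$$
We fix $u:=M^{-T}e>0$ and a vector $v>0$ with $Mv\ge0$. The first lemma collects standard diagonal dominance estimates (cf. [2], [4], [6]).

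**Lemma 2.1.** *Let $S,T$ be disjoint and let $i\ne j$ lie outside $S\cup T$. Then:*

(i) $a^S_{ij}\le v_i/v_j$.

(ii) $a^{S\cup T}_{ij}\le a^S_{ij}+\sum_{t\in T}a^S_{it}\,v_t/v_j$.

(iii) *If $u_t\le u_i$ for all $t\in T$, then*
$$a^{S\cup T}_{ij}\le a^S_{ij}+\sum_{t\in T}a^S_{tj},\qquad r^{S\cup T}_i\le r^S_i+\sum_{t\in T}r^S_t .$$

*Proof.* The product of $M/S$ and the restriction of $v$ is $(Mv)^S\ge0$. Together with $m^S_{ii}\le1$, this gives (i). Likewise, the product of $(M/S)^T$ and the restriction of $u$ is nonnegative. So it suffices to prove (ii) and (iii) for empty $S$, with an arbitrary nonnegative right-hand side.

From $Mv\ge0$ we get $M[T]v_T\ge a_{Tj}v_j$, and so $M[T]^{-1}a_{Tj}\le v_T/v_j$. This gives (ii). In the same way $a_{iT}M[T]^{-1}\le u_T^T/u_i$, whose components are at most $1$ under the hypothesis of (iii). $\square$

Let $P$ be a proper subset of the indices. We define $f_i:=\sum_{j\notin P}a_{ij}v_j$ for $i\in P$, and $f_i:=0$ otherwise. If $H\subseteq P$ and $i\in P\setminus H$, then $f_i^H=\sum_{j\notin P}a^H_{ij}v_j$. Hence, if $T$ is disjoint from $P$ and $i\ne j$ lie outside $H\cup T$, Lemma 2.1 (ii) and (2.1) give
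$$a^{H\cup T}_{ij}\le r^H_i\Bigl(1+\sum_{t\in T}\frac{v_t}{v_j}\Bigr),\tag{2.2}$$
$$a^{H\cup T}_{ij}\le r^H_i+\frac{f^H_i}{v_j}\qquad\text{if } i\in P.\tag{2.3}$$

**Algorithm 2.2.** *Start with $H$ empty and repeat the following steps until $H=P$:*

(I) *Choose $i\in P\setminus H$ maximizing $f^H_i/r^H_i$, and call this maximum $\lambda(i)$.*

(II) *Eliminate $i$ and add it to $H$.*

This elimination is used only to define the numbers $\lambda(i)$. For $\lambda>0$ let $H(\lambda):=\{i\in P:\lambda(i)>\lambda\}$. We write $r_i(\lambda)$ and $f_i(\lambda)$ for $r_i^{H(\lambda)}$ and $f_i^{H(\lambda)}$, and we put
$$R(\lambda):=\sum_{i\in P\setminus H(\lambda)}\bigl(r_i(\lambda)-1\bigr).$$

**Lemma 2.3.** *Let $\lambda>0$ and $i\notin H(\lambda)$. Then:*

(i) *If $i\in P$, then $f_i(\lambda)\le\lambda\, r_i(\lambda)$.*

(ii) *If $i\notin P$, then $r_i(\lambda)\le1+v_i/\lambda$.*

(iii) *If $i\in P$ and $r_i(\lambda)>1+\rho$ with $\rho>0$, then $\lambda(i)\le\lambda<\lambda(i)\exp(1/\rho)$.*

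*In addition,*
$$\int_0^\infty R(\lambda)\,\frac{d\lambda}{\lambda}\le|P|.\tag{2.4}$$

*Proof.* Let $i_1,i_2,\dots$ be the pivots of Algorithm 2.2 and let $\lambda_t:=\lambda(i_t)$. Step $t$ adds a nonnegative multiple of row $i_t$ to each remaining row $i$. It therefore increases $r_i$ by some $w_{it}\ge0$, and $f_i$ by $\lambda_tw_{it}$. If $i\in P$, the quotient $f_i/r_i$ is at most $\lambda_t$ before this step, and so also after it. Thus $\lambda_1\ge\lambda_2\ge\cdots$, the set $H(\lambda)$ consists of the first pivots, and (i) follows.

Let $i\notin P$ and $H:=H(\lambda)$. From $Mv\ge0$ we have $M[H]v_H\ge f_H$, and so
$$\lambda\bigl(r_i(\lambda)-1\bigr)\le\sum_{t:\,\lambda_t>\lambda}\lambda_tw_{it}=a_{iH}M[H]^{-1}f_H\le a_{iH}v_H\le v_i .$$
This proves (ii).

Now let $i=i_s$. By the definition of $\lambda_s$,
$$\lambda_s\Bigl(1+\sum_{t<s}w_{it}\Bigr)=f_i+\sum_{t<s}\lambda_tw_{it}\ge\sum_{t<s}\lambda_tw_{it}.$$
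If $\lambda_s=0$, this implies that $r_i(\lambda)=1$ for all $\lambda>0$. Otherwise it gives
$$\int_{\lambda_s}^\infty\bigl(r_i(\lambda)-1\bigr)\frac{d\lambda}{\lambda}=\sum_{t<s}w_{it}\ln\frac{\lambda_t}{\lambda_s}\le\sum_{t<s}w_{it}\Bigl(\frac{\lambda_t}{\lambda_s}-1\Bigr)\le1 .$$
Summing over $i\in P$, we obtain (2.4). Since $r_i(\lambda)$ is nonincreasing in $\lambda$, we also obtain $(r_i(\lambda)-1)\ln(\lambda/\lambda_s)\le1$, and (iii) follows. $\square$

## 3. GROWTH FACTOR: UPPER BOUNDS

The next result bounds the growth in terms of the number of indices at which $v$ is far from constant. The term $o(1)$ depends only on $k$, and not on the matrix or its order.

**Theorem 3.1.** *Let $M$ be a nonsingular $M$-matrix, let $v>0$ satisfy $Mv\ge0$, and let $k$ be sufficiently large. Let $K$ be a nonempty set of indices such that $1/\ln k\le v_i\le1$ for $i\in K$, and assume that at most $k$ indices lie outside $K$. Then there is an ordering $\pi$, in which the indices of $K$ come last, such that*
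$$g(M,\pi)\le\bigl(1+o(1)\bigr)\frac{k^2}{32\ln k}\qquad(k\to\infty).$$

*Proof.* We may assume that $\max|m_{ij}|=1$. Let $\ell:=\ln k$ and $Q:=\{i:v_i<1/\ell\}$, and let $P$ be the complement of $K\cup Q$. Then $|P|+|Q|\le k$, and $v_i\le1$ for $i\notin P$. We apply Section 2 to this set $P$. By the *length* of a subset of $(0,\infty)$ we mean its measure for $d\lambda/\lambda$. We shall construct two orderings and show that one of them has the required growth.

*Step 1: the final part of both orderings.* Assume that $H(\lambda)\cup Q$ has been eliminated, where
$$\lambda\le k/\ell^3,\qquad R(\lambda)\le k.\tag{3.1}$$
We continue with $P\setminus H(\lambda)$ in increasing order of $u_i$, and then with $K$.

All remaining indices satisfy $v_j\ge1/\ell$. So, by Lemma 2.1 (i), the entries in the rows of $K$ are from now on at most $\ell$ in absolute value. For $h\in P\setminus H(\lambda)$, (2.3) and Lemma 2.3 (i) give $a_{hj}^{H(\lambda)\cup Q}\le(1+\lambda\ell)\,r_h(\lambda)$. By Lemma 2.1 (iii), the later entries in the rows of $P$ are bounded by
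$$(1+\lambda\ell)\sum_{h\in P\setminus H(\lambda)}r_h(\lambda)\le2k\,(1+k/\ell^2).$$
Thus all entries in this part of the elimination are $O(k^2/\ell^2)$.

*Step 2: the set $Q$.* For $\tau>0$ let
$$C(\tau):=\sum_{t\in Q,\ v_t\le\tau}\frac{v_t}{\tau},$$
and let $y:=C(\tau_*)\le|Q|$ be the maximum of $C$. If $T$ is an initial segment of $Q$ in increasing order of $v_t$, then
$$\sum_{t\in T}\frac{v_t}{v_j}\le C(v_j)\le y\qquad\text{for all } j\notin T.\tag{3.2}$$

The integral of $C(\tau)\,d\tau/\tau$ over $(0,\infty)$ equals $|Q|$. Since $C(\tau)\ge y\tau_*/\tau$ for $\tau\ge\tau_*$, the interval $[\tau_*,\ell\tau_*]$ contributes at least $y-y/\ell$. The part of $[\ell^6/k^2,1/\ell]$ outside that interval has length at least $2\ell-8\ln\ell$. Hence there is $\tau_0\in[\ell^6/k^2,1/\ell]$ such that
$$C(\tau_0)\le\sigma:=\frac{|Q|-y+k/\ell}{2\ell-8\ln\ell}.$$
The set $T_0:=\{t\in Q:v_t<\tau_0\}$ then satisfies
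$$v_j\ge\tau_0\quad\text{and}\quad\sum_{t\in T_0}\frac{v_t}{v_j}\le\sigma\qquad\text{for all } j\notin T_0.\tag{3.3}$$

*Step 3: the set $P$.* By Lemma 2.3 (ii),
$$r_i(\lambda)\le1+k/\ell^3\qquad\text{if } i\notin P\text{ and }\lambda\ge\ell^3/k.\tag{3.4}$$
By (2.4), for each $q=0,1,2,\dots$ we can choose $c_q\in[\ell^{q+3}/k,\ \ell^{q+4}/k)$ with $R(c_q)\le k/\ln\ell$. The blocks $B_q:=H(c_q)\setminus H(c_{q+1})$ partition $H(c_0)$. Let $x$ be the largest of their cardinalities.

We order $H(c_0)$ by decreasing $q$ and, within each block, by increasing $u_i$. We claim that every initial segment $H$ of this ordering satisfies
$$r_i^H\le x+1+k/\ln\ell\qquad\text{for all } i\notin H.\tag{3.5}$$
Indeed, $H(c_{q+1})\subseteq H\subseteq H(c_q)$ for some $q$. If $i\in B_q$, Lemma 2.1 (iii) gives
$$r_i^H\le\sum_{h\in B_q}r_h(c_{q+1})\le x+R(c_{q+1}).$$
Otherwise $r_i^H\le r_i(c_q)$, which is bounded by $1+R(c_q)$ or by (3.4). This proves (3.5).

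Next let
$$\rho:=\frac{k}{\ell^2}+\frac{|P|-x}{2\ell-9\ln\ell}.$$
The interval $[\ell^3/k,\ k/\ell^3]$ has length $2\ell-6\ln\ell$. We remove from it the points where $R(\lambda)>k$, which have length at most $1$ by (2.4). We also remove the intervals $[\lambda(i),\lambda(i)\exp(1/\rho))$ for $i\in P$. Those coming from one block of size $x$ have a union of length at most $2\ln\ell+1$. The others have total length at most $(|P|-x)/\rho\le2\ell-9\ln\ell$.

For large $k$, some point $\lambda_0$ is left. It satisfies (3.1) and, by Lemma 2.3 (iii) and (3.4),
$$r_i(\lambda_0)\le1+\rho\qquad\text{for all } i\notin H(\lambda_0).\tag{3.6}$$

*Step 4: the first ordering.* We eliminate $H(\lambda_0)$ in increasing order of $u_i$. During this phase the entries in the rows of $H(\lambda_0)$ are bounded by $k$, by Lemma 2.1 (iii). Those in the other rows are bounded by $1+\rho$, by (2.1) and (3.6).

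Then we eliminate $Q$ in increasing order of $v_i$. By (2.2), (3.2) and (3.6), the entries are bounded by $(1+\rho)(1+y)$. We finish as in Step 1. The growth factor is at most
$$\frac{y\,(|P|-x)}{2\ell}+o(k^2/\ell).\tag{3.7}$$

*Step 5: the second ordering.* We eliminate $T_0$ in increasing order of $v_i$. By (2.2) and (3.2), the entries are bounded by $1+y$. Then we eliminate $H(c_0)$ in the order of Step 3. By (2.2), (3.3) and (3.5), the entries are bounded by $(x+1+k/\ln\ell)(1+\sigma)$.

Then we eliminate the rest of $Q$ in any order. Here $v_j\ge\tau_0$ for all remaining $j$. So the entries in rows outside $P$ are bounded by $1/\tau_0\le k^2/\ell^6$, by Lemma 2.1 (i). By (2.3) and Lemma 2.3 (i), those in a row $i\in P$ are bounded by
$$r_i(c_0)\,(1+c_0/\tau_0)\le(1+k)(1+k/\ell^2).$$
Since $c_0$ satisfies (3.1), we can finish as in Step 1. The growth factor is at most
$$\frac{x\,(|Q|-y)}{2\ell}+o(k^2/\ell).\tag{3.8}$$

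The four numbers $x$, $|P|-x$, $y$, $|Q|-y$ are nonnegative and their sum is at most $k$. Their product is therefore at most $(k/4)^4$. Hence one of the numerators in (3.7) and (3.8) is at most $k^2/16$, and the result follows. $\square$

**Theorem 3.2.** *As $n\to\infty$,*
$$L_n\le\bigl(1+o(1)\bigr)\frac{n^2}{32\ln n},\qquad G_n\le n-\bigl(4-o(1)\bigr)\sqrt{n\ln n}.$$

*Proof.* Let $\max|m_{ij}|=1$ and let $v$ be a positive multiple of $M^{-1}e$. For the first bound, we normalize $v_z=1$ and apply Theorem 3.1 with $K=\{z\}$ and $k=n$.

For the second bound, let us fix $0<c<c'<4$, take $n$ large, and put $d:=c\sqrt{n\ln n}$ and $k:=c'\sqrt{n\ln n}$. If the elimination in increasing order of $v_i$ has growth factor at most $n-d$, there is nothing to prove. Otherwise $a^S_{ij}>n-d$ for some initial segment $S$ and some $i\ne j$ outside $S$.

We normalize $v_j=1$ and put $K:=\{t:1/\ln k\le v_t\le1\}$. By Lemma 2.1 (ii),
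$$n-d<1+\sum_{t\in S}v_t\le\sum_{t:\,v_t\le1}v_t\le|K|+\frac{n-|K|}{\ln k}.$$
Hence $n-|K|<d/(1-1/\ln k)\le k$. Theorem 3.1 now gives an ordering with growth factor at most
$$\bigl(1+o(1)\bigr)\frac{k^2}{32\ln k}=\Bigl(\frac{c'^2}{16}+o(1)\Bigr)n,$$
which is less than $n-d$ for large $n$. $\square$

These orderings use $M^{-1}e$ and $M^{-T}e$. They show what an ordering can achieve, and are not proposed as practical pivoting strategies.

## 4. GROWTH FACTOR: LOWER BOUNDS

The matrices of this section have the form $M=I-A$, where $A$ is the weight matrix of a directed graph without loops and with weights in $(0,1]$. If $Av<v$ for some $v>0$, then $M$ is a nonsingular $M$-matrix. In that case the Neumann series of $M[S]^{-1}$ shows that $a^S_{ij}$ is the total weight of the walks from $i$ to $j$ whose interior vertices lie in $S$.

**Example 4.1.** Let $1\le t_0\le t_1$, $p\ge2$ and $N$ be integers, with $N=0$ or $N\ge2$. Let $1<\rho\le p$ and $0<\varepsilon\le1/5$. We put $t_2:=t_0+t_1$, $n:=t_2+1+2p+N$ and
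$$\theta:=1-\frac1\rho,\qquad\kappa:=1+\frac{1-\varepsilon}{\rho},\qquad\beta:=1-n^{-3/2}.$$
The graph consists of a path with vertices $0,1,\dots,t_2$, two directed cycles $X$ and $Y$ with $p$ vertices each and, if $N>0$, a directed cycle $Z$ with $N$ vertices. For all $x\in X$ and $y\in Y$, it has the following arcs:

(a) the arcs $t\to t+1$ of the path, with weight $\theta$;

(b) the arcs of $X$ and $Y$, with weight $\beta$, and the arcs $y\to0$ and $t_2\to x$, with weight $1-\beta$;

(c) the arcs $x\to y$, $x\to t$ for $t\le t_1$, and $t\to y$ for $t\ge t_0$, with weight $1$.

If $N>0$, we fix $x_*\in X$, $y_*\in Y$, $z_*\in Z$ and add:

(d) the arcs of $Z$, with weight $\beta$, except for the one leaving $z_*$, which has weight $1-n^{-1/2}$;

(e) the arcs $z_*\to t_0$ and $t_1\to z_*$, and the arcs $x_*\to z$ and $z\to y_*$ for all $z\in Z$, with weight $1$.

Every simple path contained in one of the three cycles has weight at least $\omega:=1-2n^{-1/2}$.

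The cycle $Z$ causes growth close to $N$ unless both $X$ and $Y$ are exhausted before it. The path prevents $X$ and $Y$ from both being exhausted without growth close to $p\rho$. We first check that the path can be made long enough to give an $M$-matrix.

**Lemma 4.2.** *Assume that*
$$\kappa^{t_0}>3p\rho/\varepsilon+2N\tag{4.1}$$
*and, if $N>0$, that*
$$5\kappa^{t_0-t_1}<n^{-1/2},\qquad3\kappa^{-t_1}<n^{-3/2}.\tag{4.2}$$
*Then the matrix $M=I-A$ of Example 4.1 is a nonsingular $M$-matrix.*

*Proof.* Let $v_t:=2\kappa^{t-t_1}$ for $t\le t_1$ and $v_t:=\kappa^{t-t_1}$ for $t>t_1$. Let $v$ take the value $1$ on $Z$ and the value $\eta:=3\kappa^{-t_1}$ on $Y$. For $x\in X$ put $w_x:=\sum_{j\notin X}a_{xj}v_j>0$, and define $v_X:=2(I-A[X])^{-1}w>0$. We check that $Av<v$.

In a row $x\in X$ we have $v_x-(Av)_x=w_x>0$. In a row $y\in Y$ we have $(Av)_y=\beta\eta+(1-\beta)v_0<\eta$. In the rows of $Z$ the inequality follows from (4.2).

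Let $0\le t<t_2$. Since $\theta\kappa\le1-\varepsilon/\rho$, the value $v_t$ exceeds the contribution to $(Av)_t$ of the arcs (a) and (e) by at least $(\varepsilon/\rho)\kappa^{t-t_1}$. The arcs (c) contribute only if $t\ge t_0$, and then, by (4.1), they contribute
$$p\eta<(\varepsilon/\rho)\,\kappa^{t_0-t_1}\le(\varepsilon/\rho)\,\kappa^{t-t_1}.$$
Observe also that $p\eta<1$.

It remains to consider row $t_2$. The columns of $I-A[X]$ have sum $1-\beta$, and so $(1-\beta)\sum_xv_x=2\sum_xw_x$. Moreover, $\sum_{t\le t_1}v_t\le2\kappa/(\kappa-1)\le5\rho$, which gives $\sum_xw_x\le6p\rho+N$. Therefore, by (4.1),
$$(Av)_{t_2}=2\sum_xw_x+p\eta\le15p\rho+2N<\kappa^{t_0}=v_{t_2}.\qquad\square$$

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2:*

(i) *If $N=0$ and $t_0=t_1$, then $g(M,\pi)\ge\omega p\rho$ for every ordering $\pi$ ending with $t_0$.*

(ii) *If $N>0$, then $g(M,\pi)\ge\omega^2\min\{N,p\rho\}$ for every ordering $\pi$.*

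*Proof.* Let us consider the moment at which exactly one vertex of $X\cup Y$ remains. Assume first that it is a vertex $y\in Y$.

Let $t\ge t_0$ be such that $t+1,\dots,t_2$ have all been eliminated. Consider the walks that start at $t$, advance along the path, and either stop on it or enter $X$ and stop there. The walk with no arcs is included. Since $\sum_{s\ge0}(1-\beta)\beta^s=1$ and $p\ge\rho$, their total weight is
$$\sum_{s=0}^{t_2-t}\theta^s+\theta^{t_2-t}p=\rho\bigl(1-\theta^{t_2-t+1}\bigr)+\theta^{t_2-t}p\ \ge\ \rho .$$
Each of them can be continued by an arc (c) to any of the $p$ vertices of $Y$, and then along $Y$ until it reaches $y$. We obtain walks from $t$ to $y$, with all interior vertices eliminated, whose total weight is at least $\omega p\rho$.

If some vertex $t\ge t_0$ of the path remains, we take the largest one, and the entry $(t,y)$ has absolute value at least $\omega p\rho$. If none remains but $Z$ is not exhausted, let $z$ be the first remaining vertex found by going backwards along $Z$ from $z_*$, with $z=z_*$ allowed. We prefix the path $z\to\cdots\to z_*\to t_0$ to the walks starting at $t_0$. The entry $(z,y)$ then has absolute value at least $\omega^2p\rho$.

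If the remaining vertex of $X\cup Y$ belongs to $X$, the same count applies with all arcs reversed. The roles of $X$ and $Y$ are interchanged, the path vertex $t$ takes the role of $t_2-t$, and the arc $t_1\to z_*$ is used in place of $z_*\to t_0$.

This proves (i). It also proves (ii), unless $Z$ is exhausted before $X\cup Y$. In that case, we consider the moment at which exactly one vertex $z\in Z$ remains.

If $X$ is not exhausted, let $x$ be the first remaining vertex found by going backwards along $X$ from $x_*$, with $x=x_*$ allowed. For each $z'\in Z$, the walk
$$x\to\cdots\to x_*\to z'\to\cdots\to z$$
has weight at least $\omega^2$, and its interior vertices have been eliminated. Hence the entry $(x,z)$ has absolute value at least $\omega^2N$. If $X$ is exhausted, then $Y$ is not. We then use the walks $z\to\cdots\to z'\to y_*\to\cdots\to y$, where $y$ is the first remaining vertex of $Y$ from $y_*$ onwards. $\square$

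The following result completes the proof of (1.1) and (1.2).

**Theorem 4.4.** *As $n\to\infty$,*
$$L_n\ge\bigl(1-o(1)\bigr)\frac{n^2}{32\ln n},\qquad G_n\ge n-\bigl(2\sqrt5+o(1)\bigr)\sqrt{n\ln n}.$$

*Proof.* In both cases we take $n$ large and $\varepsilon:=1/\ln n$.

For the first bound we may assume that $n=4d+1$, since isolated vertices can be added to the graph. Let $N:=0$ and $p=t_0=t_1:=d$, and choose $\rho$ so that $\kappa=n^{2/d}$. Then $\rho=(1+o(1))\,n/(8\ln n)\le p$. Also
$$3p\rho/\varepsilon=\bigl(3/32+o(1)\bigr)n^2<n^2=\kappa^{t_0},$$
so that (4.1) holds. Lemma 4.3 (i) gives $L_n\ge\omega p\rho=(1+o(1))\,n^2/(32\ln n)$.

For the second bound, let
$$p:=\Bigl\lceil\tfrac12\sqrt{5n\ln n}\,\Bigr\rceil,\qquad\rho:=n/p,$$
and let $d$ be the least integer with $\kappa^d\ge\sqrt n\,\ln n$. We take $t_0:=2d$, $t_1:=3d$ and $N:=n-2p-5d-1$. Since $d=(\tfrac12+o(1))\rho\ln n$, both $2p$ and $5d$ are asymptotic to $\sqrt{5n\ln n}$. Hence
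$$N=n-\bigl(2\sqrt5+o(1)\bigr)\sqrt{n\ln n}.$$
Condition (4.1) holds because $\kappa^{2d}\ge n\ln^2n>3n\ln n+2n$. Condition (4.2) holds because $\kappa^{-d}\le n^{-1/2}/\ln n$. Since $p\rho=n>N$, Lemma 4.3 (ii) gives $G_n\ge\omega^2N\ge N-4\sqrt n$. $\square$

We finish with two consequences. The first concerns tests which, like that of [6], eliminate with symmetric pivoting and accept the matrix once the remaining Schur complement is triangular or diagonally dominant by rows or by columns. Stopping early in this way does not avoid the lower bound for $G_n$. Indeed, a triangular Schur complement can be eliminated in its natural order without producing new values. For a diagonally dominant one, Lemma 2.1 (i), applied with $v=e$ to it or to its transpose, bounds its entries and all later ones by $\max|m_{ij}|$. So every such test has worst-case growth factor at least $n-(2\sqrt5+o(1))\sqrt{n\ln n}$, and the bound $n-1$ of [6] is optimal among them up to a factor $1+o(1)$.

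The second concerns $H$-matrices. Let $B$ be a complex matrix whose comparison matrix $M$, given by $m_{ii}=|b_{ii}|$ and $m_{ij}=-|b_{ij}|$ for $i\ne j$, is a nonsingular $M$-matrix. The Neumann series gives $|B[S]^{-1}|\le M[S]^{-1}$ entrywise. Thus the off-diagonal entries of $B/S$ are bounded in modulus by the numbers $a^S_{ij}$, and its diagonal entries by $2m_{ii}-m^S_{ii}<2m_{ii}$. Hence $g(B,\pi)\le\max\{2,g(M,\pi)\}$ for every $\pi$. Since this class contains the nonsingular $M$-matrices, (1.1) and (1.2) remain true when the suprema are taken over it.
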